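# Sharp bounds on the heavy traffic limits of a polling model with retrials and glue periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fixed polling system with retrials and glue periods, the scaled queue lengths converge in heavy traffic to multiples of one gamma variable. We determine how far this limit survives when the number of stations and their parameters may change with the load $\rho$. We assume uniform moment bounds and a mean cycle time tending to infinity. We also assume that at station 1 the arrival rate, and the probability that an orbiting customer retries in a glue period, stay away from zero.

Consider a nonconstant limit of the scaled number of type-1 customers at cycle starts, with variance $v$. We prove that its Laplace transform lies between those of a gamma law and a compound Poisson law with exponential jumps. With at most $N$ stations, its third cumulant lies between $(\frac32+\frac1{2N})v^2$ and $2v^2$, and the upper value characterizes the gamma law. All these bounds are attained. If the gamma shape parameter has a finite positive limit, the known theorem remains valid when $1-\rho$ is of smaller order than every product of a retrial rate and its glue period. It can fail when the orders are equal. Finally, we treat arbitrary time points and show that the known approximation of the mean queue length can be too small by any factor, already with two stations.

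## 1 Introduction

In a polling model one server attends several queues in turn and loses time whenever it moves between them. The theory and its applications are surveyed by Takagi [19] and by Boon, van der Mei and Winands [6]. Boxma and Resing [7] added two features that come from optical networks. Each visit is preceded by a *glue period*, which is the only time at which customers are admitted, and a customer who is not admitted joins an orbit and *retries*. Abidini, Boxma and Resing [4] analysed the model with any number of stations. Random glue periods were treated in [3], and waiting times by Kim and Kim [17].

The heavy traffic limit was found by Abidini, Dorsman and Resing [5]. They fix a system, raise all arrival rates in proportion, and prove that the scaled queue length vector at cycle starts tends to a constant vector times a gamma variable. Like van der Mei [20], they apply a theorem of Quine [18] on branching processes. Their result agrees with the Bessel limit of Coffman, Puhalskii and Reiman [8] for classical polling systems, and they use it to approximate mean queue lengths.

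An approximation is applied to one system at one load, so one would like the limit to be uniform in the parameters. The orbits are an obstacle. With retrial rate $\nu_i$ and glue period $G_i$, a customer stays in orbit for about $1/(\nu_iG_i)$ cycles if this product is small. Each orbit therefore has its own time scale, which may be as long as that of the heavy traffic fluctuations.

In this paper we allow the whole system to vary with the load. We keep uniform moment bounds, let the mean cycle time tend to infinity, and require only station 1 to remain nondegenerate (see Section 3.1). Let $Z$ be a nonconstant limit of the scaled number of type-1 customers at cycle starts. Then $Z$ has mean one and a finite variance $v$, and we prove that

$$\frac{u}{1+vu/2}\;\le\;-\log \mathbb E[e^{-uZ}]\;\le\;\frac{\log(1+vu)}{v},\qquad u\ge0 .$$

The right-hand side belongs to the gamma law. The left-hand side belongs to a compound Poisson law, which has an atom at zero. With at most $N$ stations, the third cumulant satisfies

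$$\Big(\frac32+\frac1{2N}\Big)v^2\;\le\;\kappa_3(Z)\;\le\;2v^2 .$$

We construct systems that attain these bounds. Their joint limit has a density in $N$ dimensions, so the collapse to one dimension fails as well. We also give a necessary and sufficient condition for the limit of [5] to remain valid at station 1. None of this contradicts [5], where the system is fixed.

Our method replaces the branching recursion by a Riccati–Volterra equation, with an error that is uniform in the number of stations and in their time scales. Such equations describe affine Volterra processes [2], whose stationary laws were constructed by Friesen and Jin [12]. These processes arise as limits of nearly unstable Hawkes processes [15, 16], also in the stationary setting [14]. Friesen, Gerhold and Wiedermann [11] derive two-sided Laplace transform bounds for regular kernels in their study of the boundary at zero. The bounds above involve only the mean and the variance, and to our knowledge they are new for these stationary laws too. The chain of gamma laws in our extremal systems is known from the hierarchical branching models of Dawson and Greven [10]; see also [9].

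Section 2 proves the inequalities for the Riccati–Volterra equation, and Section 3 describes the model. Section 4 contains the limit theorems at cycle starts, and Section 5 the extremal systems. Arbitrary time points are treated in Section 6, and approximations in Section 7.

## 2 Riccati–Volterra equations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,\infty)$, $*$ for convolution, and $\tilde f$ for the Laplace transform of $f$. A *kernel of order $n$* is a function

$$R(t)=\sum_{j=1}^nA_je^{-\mu_jt},\qquad A_j>0,\quad \mu_j>0\text{ distinct}.$$

Since $\tilde R$ decreases between its poles, its zeros and poles interlace. Partial fractions then give

$$\frac1{\tilde R(s)}=b_0+b_1s+\sum_{j=2}^n\frac{w_js}{g_j+s},\tag{2.1}$$

with positive coefficients and distinct $g_j$. Conversely, any such right-hand side increases from $-\infty$ to $\infty$ on each of the $n$ real intervals determined by its poles. It therefore has $n$ simple negative zeros $-\mu_j$ and defines a kernel of order $n$, in which $1/A_j$ is its derivative at $-\mu_j$.

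We study the equation and the functional

$$\varphi=uR-\tfrac12R*\varphi^2,\qquad \Lambda_R(u):=u-\tfrac12\|\varphi\|^2 .\tag{2.2}$$

The dilation $R(t)\mapsto\sqrt\mu R(\mu t)$ dilates $\varphi$ in the same way and leaves $\Lambda_R$ unchanged. Also $\Lambda_{\sqrt vR}(u)=\Lambda_R(vu)/v$.

**Lemma 1.** *Let $\varphi_1,\varphi_2\in L^2$ satisfy $\|R\|(\|\varphi_1\|+\|\varphi_2\|)\le L$, and put $h_i=\varphi_i+\frac12R*\varphi_i^2$. Then $\|\varphi_1-\varphi_2\|\le C\|h_1-h_2\|$, where $C$ depends only on $L$.*

*Proof.* Split $(0,\infty)$ into at most $L^2+1$ consecutive intervals $I_l$ with $\|R\|\,\|\varphi_1+\varphi_2\|_{L^2(I_l)}\le1$. Let $\Delta_l=\|\varphi_1-\varphi_2\|_{L^2(I_l)}$. A convolution at time $t$ involves only earlier times, so the inequalities of Young and Cauchy–Schwarz give

$$\Delta_l\le\|h_1-h_2\|+\tfrac12\sum_{j\le l}\Delta_j .$$

By induction, $\sum_{j\le l}\Delta_j\le2^{l+1}\|h_1-h_2\|$. ∎

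**Lemma 2.** *Let $R$ be a kernel and $v=\|R\|^2$. For $u>-1/v$, equation (2.2) has a unique solution in $L^2$. We have*

$$\frac u{1+vu/2}\le\Lambda_R(u)\le\frac{\log(1+vu)}v\qquad(u\ge0),\tag{2.3}$$

*and both inequalities are reversed for $-1/v<u\le0$. Moreover,*

$$-\Lambda_R(-\theta)=\sum_{k\ge1}\kappa_k(R)\frac{\theta^k}{k!}\qquad(|\theta|<1/v),$$

*with $\kappa_k(R)\ge0$, $\kappa_1(R)=1$, $\kappa_2(R)=v$ and $\kappa_3(R)=3\langle R,R*R^2\rangle$.*

*Proof.* By scaling we may take $v=1$, and the case $u=0$ is trivial. Uniqueness follows from Lemma 1. By (2.1), equation (2.2) is equivalent to the system

$$b_1\varphi'=-b_0\varphi+\sum_{j\ge2}w_j(\chi_j-\varphi)-\tfrac12\varphi^2,\qquad \chi_j'=g_j(\varphi-\chi_j),$$

with $\varphi(0)=u/b_1$ and $\chi_j(0)=0$. Finite-dimensional representations of this kind are standard [1]. As long as the solution exists, define

$$\xi_t(s)=uR(t+s)-\tfrac12\int_0^tR(t+s-w)\varphi(w)^2\,dw,\qquad x(t)=\|\xi_t\| .$$

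This is a deterministic counterpart of the forward curves in [13]. We have $\xi_t(0)=\varphi(t)$ and $\partial_t\xi_t=\partial_s\xi_t-\frac12\varphi(t)^2R$. Hence

$$(x^2)'=-\varphi^2\big(1+\langle R,\xi_t\rangle\big),\qquad|\langle R,\xi_t\rangle|\le x,\qquad x(0)=|u| .\tag{2.4}$$

Put $y(t)=u-\frac12\int_0^t\varphi^2$. Since $R$ is decreasing, (2.2) implies $\varphi\le Ry$.

Let $u>0$. The cube $[0,u/b_1]^n$ is invariant under the system, so the solution is global and nonnegative. The function $\xi_t$ is the continuation of $\varphi$ when the quadratic term is removed after time $t$. The cube is invariant under that linear system too. Thus $0\le\xi_t\le uR(t+\cdot)$, and $x(t)\to0$. By (2.4),

$$\tfrac12\|\varphi\|^2=\int_0^\infty\frac{-(x^2)'/2}{1+\langle R,\xi_t\rangle}\,dt\ \ge\ \int_0^u\frac{x}{1+x}\,dx=u-\log(1+u).\tag{2.5}$$

This is the upper bound. Next, $0\le\varphi\le Ry$ gives $y'\ge-\frac12R^2y^2$. Therefore $y$ stays positive and $1/y(\infty)\le1/u+1/2$, which is the lower bound.

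Let $u=-\theta$ with $0<\theta<1$. Now (2.4) gives $(x^2)'\le-\varphi^2(1-x)$. So $x$ is nonincreasing and

$$\tfrac12\int_0^t\varphi^2\le\int_0^\theta\frac x{1-x}\,dx=-\log(1-\theta)-\theta .$$

By (2.2), $\varphi$ stays bounded. The solution is therefore global, and $\Lambda_R(u)\ge\log(1+u)$. Also $\varphi\le Ry<0$, so $y'\le-\frac12R^2y^2$, and integration gives $\Lambda_R(u)\le u/(1+u/2)$.

Finally, let $f_1=R$ and $f_k=\frac12R*\sum_{i+j=k}f_if_j\ge0$. For $u=-\theta\in(-1,0)$, induction shows that each partial sum of $\sum_k\theta^kf_k$ is at most $-\varphi$. Thus $\theta^k\|f_k\|$ is bounded for every $\theta<1$. For $|\theta|<1$, the series $-\sum_k\theta^kf_k$ consequently converges absolutely in $L^2$, and it solves (2.2) with $u=-\theta$. This gives the expansion, with $\kappa_k/k!=\frac12\sum_{i+j=k}\langle f_i,f_j\rangle$ for $k\ge2$. ∎

For $u\ge0$ we have $\|\varphi\|^2\le2u$. Replacing $R$ by another kernel $R'$ thus creates a defect of norm at most $2u\|R-R'\|$ in (2.2). By Lemma 1,

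$$|\Lambda_R(u)-\Lambda_{R'}(u)|\le C\|R-R'\|\tag{2.6}$$

when $u\ge0$, $\|R\|$ and $\|R'\|$ are bounded.

**Lemma 3.** *Let $R$ be a kernel of order at most $N$ with $\|R\|=1$. Then*

$$\frac32+\frac1{2N}\le\kappa_3(R)\le2,$$

*with equality on the right if and only if $R$ has order one. For $u\ge0$,*

$$0\le\log(1+u)-\Lambda_R(u)\le2u^3\big(2-\kappa_3(R)\big)^{1/4}.\tag{2.7}$$

*Proof.* Let $P(t)=\langle R,R(t+\cdot)\rangle$ and $V(t)=\int_t^\infty R^2$. Then $\kappa_3=3\int R^2P$.

For the lower bound, put $W_{jk}=A_jA_k/(\mu_j+\mu_k)$ and $t_j=\sum_kW_{jk}$. Then $\sum_jt_j=1$ and $P(t)=\sum_lt_le^{-\mu_lt}$. By concavity of $x\mapsto x/(x+\mu_l)$ and symmetry of $W$,

$$\frac{\kappa_3}3=\sum_{j,k,l}W_{jk}t_l\frac{\mu_j+\mu_k}{\mu_j+\mu_k+\mu_l}\ \ge\ \sum_{j,l}t_jt_l\frac{2\mu_j}{2\mu_j+\mu_l}.$$

The last fraction equals $2/3$ if $j=l$. For $j\ne l$, the fractions belonging to $(j,l)$ and $(l,j)$ add up to at least one. Hence

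$$\kappa_3\ge\frac32+\frac12\sum_jt_j^2\ge\frac32+\frac1{2N}.$$

For the upper bound, Cauchy–Schwarz gives $P\le\sqrt V$, and $\int R^2\sqrt V=2/3$. So

$$D:=2-\kappa_3=3\int R^2(\sqrt V-P)\ge0 .$$

Equality holds exactly when all shifts of $R$ are multiples of $R$, that is, when $R$ has order one.

To prove (2.7), fix $t$. Since $P$ is decreasing, restricting the last integral to later times and substituting $x=V(w)$ gives

$$\frac D3\ge\int_{P(t)^2}^{V(t)}\big(\sqrt x-P(t)\big)\,dx\ge\frac14\big(V(t)-P(t)^2\big)^2 .$$

Now $V(t)-P(t)^2$ is the squared distance from $R(t+\cdot)$ to the line spanned by $R$. Every shift of $R$ is therefore within $2D^{1/4}$ of that line. The function $\xi_t$ is a combination of shifts with total absolute weight at most $2u$. As $\langle R,\xi_t\rangle\ge0$, it follows that

$$0\le x(t)-\langle R,\xi_t\rangle\le4uD^{1/4}.$$

The two sides of the inequality in (2.5) thus differ by at most $4uD^{1/4}\cdot u^2/2$. ∎

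In particular, a kernel of order one has $\Lambda_R(u)=\log(1+vu)/v$ for $u\ge0$.

## 3 Polling model with retrials and glue periods

### 3.1 Model description

A server visits stations $1,\dots,N$ cyclically. Type-$i$ customers arrive at station $i$ in a Poisson stream of rate $\lambda_i>0$ and have service times distributed as $B_i$. At station $i$ the server first spends a deterministic glue period $G_i>0$. It then serves all customers who arrived or retried there during that period, and finally takes a switch-over time distributed as $S_i$. All other type-$i$ customers are in orbit, where each retries at rate $\nu_i>0$. All primitive random variables are independent, and $\tilde B_i,\tilde S_i$ denote Laplace–Stieltjes transforms.

Let $\rho_i=\lambda_i\mathbb E[B_i]$ and $\rho=\sum_i\rho_i<1$. We use the notation

$$\varepsilon=1-\rho,\qquad \bar\rho_i=\rho_i/\rho,\qquad q_i=e^{-\nu_iG_i},\qquad p_i=1-q_i,\qquad\gamma_i=p_i/q_i\ \ge\nu_iG_i,$$

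$$r=\sum_i(G_i+\mathbb E[S_i]),\qquad m=\frac r\varepsilon,\qquad\sigma^2=\frac1\rho\sum_i\lambda_i\mathbb E[B_i^2],$$

$$a_i=\frac{\lambda_im}{p_i},\qquad c_i=1-p_i\sum_{j<i}\rho_j,\qquad\delta=\frac12\Big(1+\sum_i\bar\rho_i^2\Big)+\sum_i\frac{\bar\rho_i}{\gamma_i},\qquad\alpha=\frac{2r\delta}{\sigma^2}.$$

The mean cycle time is $m$. Let $X_i$ be the steady-state number of type-$i$ customers at the start of a glue period of station 1. Write $\Gamma(\alpha,\mu)$ for a gamma variable with shape $\alpha$ and rate $\mu$. Theorem 2 of [5] states that, in a fixed system, $(X_i/a_i)_i$ converges to $(\lim c_i)_i\,\Gamma(\alpha,\alpha)$ as $\rho\uparrow1$.

Fix $K\ge1$. We consider all systems with

$$\rho\ge\tfrac12,\quad\lambda_1p_1\ge\tfrac1K,\quad\text{and}\quad\mathbb E[B_i]\ge\tfrac1K,\quad\mathbb E[B_i^3]\le K,\quad\mathbb E[S_i^2]\le K\,\mathbb E[S_i]\quad\text{for all }i.\tag{A}$$

A *heavy traffic sequence* is a sequence of systems satisfying (A) with one $K$, along which $\rho\to1$ and $m\to\infty$. All parameters, including $N$, may vary along it, and we suppress the index of the sequence.

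Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $K$ unless stated otherwise. From (A) we get $\sum_i\lambda_i\le K$, $\lambda_i\asymp\rho_i$, $\sigma^2\asymp1$, $a_1\asymp m$ and $\gamma_1\ge K^{-2}$.

### 3.2 Relation with Riccati–Volterra equations

We start from the branching identity of [4], which is equation (3.1) in [5]. For $z\in[0,1]^N$, define $h_N,\dots,h_1$ successively by

$$h_i=q_iz_i+p_i\tilde B_i(\psi_i),\qquad\psi_i=\sum_{j\le i}\lambda_j(1-z_j)+\sum_{j>i}\lambda_j(1-h_j).$$

Then

$$\mathbb E\Big[\prod_iz_i^{X_i}\Big]=\mathbb E\Big[\prod_ih_i^{X_i}\Big]\prod_i\tilde S_i(\psi_i)\,e^{-G_i(\psi_i+\lambda_i(z_i-h_i)/p_i)} .$$

The Jacobian of the generating function $z\mapsto h$ at $(1,\dots,1)$ has spectral radius below one [5, Section 4]. Its iterates $h^{\circ n}(z)$ therefore tend to $(1,\dots,1)$ geometrically. With $y_i(n)=\lambda_i(1-h_i^{\circ n}(z))$, we obtain

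$$\psi_i(n)=\sum_{j\le i}y_j(n)+\sum_{j>i}y_j(n+1),\qquad y_i(n+1)=q_iy_i(n)+p_i\big(\rho_i\psi_i(n)-F_i(n)\big),\tag{3.1}$$

where $F_i(n)=\lambda_i\big(\tilde B_i(\psi_i(n))-1+\mathbb E[B_i]\psi_i(n)\big)$. We use the first formula for $i=0$ as well. Iterating the identity gives

$$-\log\mathbb E\Big[\prod_iz_i^{X_i}\Big]=\sum_{i=1}^N\sum_{n\ge0}\Big(G_i\psi_i(n)-\log\tilde S_i(\psi_i(n))\Big)-\sum_{i=1}^N\frac{G_iy_i(0)}{p_i}.\tag{3.2}$$

The kernel of the system is defined through

$$\Phi(s)=\varepsilon+ds+\sum_{j=2}^N\frac{\bar\rho_js}{\gamma_j+s},\qquad d=\frac12\Big(1+\sum_i\bar\rho_i^2\Big)+\frac{\bar\rho_1}{\gamma_1}.$$

Note that $d\ge1/2$ and $\Phi'(0)=\delta$. By (2.1), there is a kernel $R$ of order at most $N$ with

$$\tilde R(s)=\frac{\sigma}{\sqrt m\,\Phi(s)},\qquad v:=\|R\|^2=\frac{\sigma^2}{2\pi m}\int_{-\infty}^\infty\frac{d\vartheta}{|\Phi(\mathrm i\vartheta)|^2}.\tag{3.3}$$

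Let $\mathcal E_1$ be the unit mass at zero, and for $j\ge2$ let $\mathcal E_j$ be the exponential law with rate $\gamma_j$. Their transforms are $\ell_1=1$ and $\ell_j=\gamma_j/(\gamma_j+s)$. For imaginary $s$, all terms of $\Phi(s)$ lie in one quadrant, so

$$\varepsilon+|s|+\sum_j\bar\rho_j|1-\ell_j|\le3|\Phi(s)| .\tag{3.4}$$

## 4 Heavy traffic analysis: number of customers at start of glue periods of station 1

### 4.1 Preliminary results and lemmas

The first lemma is the uniform estimate on which the limit theorems rest.

**Lemma 4.** *Assume (A). Let $0\le u_i\le a_i$ and $|u|:=\sum_iu_i\le m$, and put $\mathcal E_u=\sum_jc_ju_j\mathcal E_j$. There is a function $\varphi$ with $\|\varphi\|^2\le C|u|$ such that*

$$\big\|\varphi+\tfrac12R*\varphi^2-R*\mathcal E_u\big\|\le C\,\frac{|u|}{\sqrt m}\Big(1+\sqrt{|u|v}\Big),$$

$$-\log\mathbb E\Big[\prod_i\Big(1-\frac{u_i}{a_i}\Big)^{X_i}\Big]=\sum_jc_ju_j-\tfrac12\|\varphi\|^2+O\Big(|u|\big(\varepsilon+\sqrt{|u|/m}\big)\Big).$$

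*Proof.* Put $z_i=1-u_i/a_i$, $\omega_i=u_i/m$ and $\omega=|u|/m\le1$. Then $y_i(0)=p_i\omega_i$. Write $\psi=\psi_N$ and $\Psi=\sum_n\psi(n)$.

*Step 1: sums.* We have $0\le\psi_i(n)\le K$. By (A), Jensen's inequality and Taylor's theorem,

$$F_i\asymp\rho_i\psi_i^2,\qquad\big|F_i-\tfrac12\lambda_i\mathbb E[B_i^2]\psi_i^2\big|\le C\rho_i\psi_i^3 .\tag{4.1}$$

Summing (3.1) over $n$ gives

$$\sum_n\psi_i(n)=\Psi-\sum_{j>i}p_j\omega_j,\qquad\sum_ny_i(n)=\omega_i+\sum_n\big(\rho_i\psi_i(n)-F_i(n)\big).$$

Summing the second identity over $i$, we find

$$\varepsilon\Psi=\sum_jc_j\omega_j-\sum_{i,n}F_i(n).\tag{4.2}$$

In particular, $\varepsilon\Psi\le\omega$ and $\sum_{i,n}F_i(n)\le\omega$.

*Step 2: transforms.* Let $s=\mathrm i\vartheta$ with $0<|\vartheta|\le\pi$, and write $\hat f=\sum_nf(n)e^{-sn}$. Put

$$\zeta=1-e^{-s},\qquad k_i=\frac{\gamma_i}{\gamma_i+\zeta},\qquad M=|\Phi(s)|,\qquad H=|s||\hat\psi|+\omega .$$

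Then $|k_i|\le1$. From (3.1) we get $\hat y_i=k_i\big(\omega_i+e^{-s}(\rho_i\hat\psi_i-\hat F_i)\big)$. Together with $\psi_{i-1}(n)-\psi_i(n)=y_i(n+1)-y_i(n)$, this yields

$$\hat\psi=\sum_ik_i\omega_i+e^{-s}\sum_ik_i(\rho_i\hat\psi_i-\hat F_i),\tag{4.3}$$

$$\hat\psi_{i-1}=(1+\zeta\rho_ik_i)\hat\psi_i-k_i(p_i\omega_i+\zeta\hat F_i).\tag{4.4}$$

Since $\prod_i(1+|\zeta|\rho_i)\le e^{|\zeta|}\le e^2$ and $\sum_i|\hat F_i|\le\omega$, iteration of (4.4) gives

$$\hat\psi_i=\hat\psi\prod_{j>i}(1+\zeta\rho_jk_j)+O(\omega)=\hat\psi+O(H).\tag{4.5}$$

We have $\operatorname{Re}\zeta\ge0$, $|\zeta|\asymp|s|$ and $\zeta=s+O(|s|^2)$. Hence $|k_j-\ell_j|\le C|s||1-\ell_j|$ for $j\ge2$, and $1-k_1=s/\gamma_1+O(|s|^2)$. With (3.4), it follows that

$$k_j=\ell_j+O(|s|),\qquad\sum_j\rho_j|1-k_j|=O(M),$$

$$\sum_j\bar\rho_j(1-k_j)=\frac{\bar\rho_1s}{\gamma_1}+\sum_{j\ge2}\bar\rho_j(1-\ell_j)+O(|s|M).$$

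Summing (4.4) and using (4.5), we now obtain

$$\hat\psi_i-\hat\psi=s\hat\psi\sum_{j>i}\rho_j-\sum_{j>i}p_j\omega_j\ell_j+O(MH).$$

Insert this into (4.3), in which

$$e^{-s}\sum_ik_i\rho_i\hat\psi_i=e^{-s}\hat\psi\sum_i\rho_ik_i+\sum_i\rho_i(\hat\psi_i-\hat\psi)+O(MH).$$

After moving the multiples of $\hat\psi$ to the left, their coefficient is

$$1-e^{-s}\sum_i\rho_ik_i-s\sum_{i<j}\rho_i\rho_j=\Phi(s)+O\big((\varepsilon+|s|)M\big).$$

Here we used $\sum_{i<j}\rho_i\rho_j=\frac12(1-\sum_i\bar\rho_i^2)+O(\varepsilon)$. Since $\varepsilon|\hat\psi|\le\varepsilon\Psi\le\omega$, we conclude that

$$\Phi(s)\hat\psi=\sum_jc_j\omega_j\ell_j-e^{-s}\sum_ik_i\hat F_i+O(MH).\tag{4.6}$$

*Step 3: the bound $H\le C\omega$.* The two sums in (4.6) are $O(\omega)$, and $|s|\le3M$. Thus $H\le C\omega+C|s|H$. This proves the bound for $|\vartheta|\le\vartheta_0$, with $\vartheta_0>0$ depending only on $K$.

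For the remaining frequencies we may assume $\vartheta>0$, by conjugation. Let $\Pi=\prod_j(1+\zeta\rho_jk_j)$. Since $\psi_0(n)=\psi(n+1)$, we have $\hat\psi=\psi(0)+e^{-s}\hat\psi_0$. Then (4.5) gives

$$(1-e^{-s}\Pi)\hat\psi=O(\omega).$$

Each $\zeta k_j$ has nonnegative real part and imaginary part $|k_j|^2\sin\vartheta$. Hence $|\Pi|\ge1$ and $0\le\arg\Pi\le\sin\vartheta$. So $e^{-s}\Pi$ has modulus at least one and argument in $[-\vartheta,-(\vartheta-\sin\vartheta)]$. It is bounded away from 1 for $\vartheta_0\le\vartheta\le\pi$, which completes this step.

By (4.5) and Parseval's identity, $\|\psi_i-\psi\|_{\ell^2}\le C\omega$. Step 1 gives $\sum_i\rho_i\|\psi_i\|_{\ell^2}^2\le C\omega$. As $\rho\ge1/2$, we obtain

$$\max_i\|\psi_i\|_{\ell^2}^2\le C\omega .$$

Using (4.1) and $\|\cdot\|_{\ell^3}\le\|\cdot\|_{\ell^2}$, we deduce that

$$|\hat F_i|\le C\rho_i\omega,\qquad\sum_n\Big|\sum_iF_i(n)-\tfrac12\rho\sigma^2\psi(n)^2\Big|\le C\omega^{3/2}.\tag{4.7}$$

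In particular, $e^{-s}\sum_ik_i\hat F_i=\frac12\sigma^2\widehat{\psi^2}+O(M\omega+\omega^{3/2})$.

*Step 4: continuous time.* Let $\phi(t)=\psi(\lfloor t\rfloor)$. The transforms of $\phi$ and $\phi^2$ are $(\zeta/s)\hat\psi$ and $(\zeta/s)\widehat{\psi^2}$, and $\zeta/s=1+O(|s|)$. For $|\vartheta|\le\pi$, equation (4.6) and Step 3 therefore give

$$\tilde\phi-\frac1{\Phi(s)}\Big(\sum_jc_j\omega_j\ell_j-\frac{\sigma^2}2\widetilde{\phi^2}\Big)=O\Big(\omega+\frac{\omega^{3/2}}{|\Phi(s)|}\Big).$$

For $|\vartheta|>\pi$, the left-hand side is $O(\omega/|\vartheta|)$. Indeed, $\zeta\hat\psi$ is periodic and $O(\omega)$, the bracket is $O(\omega)$, and $|\Phi(s)|\ge|\vartheta|/3$.

Set $\varphi=\sigma\sqrt m\,\phi$. Then $\|\varphi\|^2\le C|u|$, and Plancherel's theorem with (3.3) gives the first estimate of the lemma.

For the second, use $0\le x\mathbb E[S_i]+\log\tilde S_i(x)\le x^2\mathbb E[S_i^2]/2$ for $x\ge0$. By (A), the right-hand side of (3.2) is $r\Psi+O(r\omega)$. Now $r=m\varepsilon$, so (4.2) and (4.7) finish the proof. ∎

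If $\max_iu_i/a_i\to0$, then

$$\mathbb E\Big[\prod_i(1-u_i/a_i)^{X_i}\Big]-\mathbb E\big[e^{-\sum_iu_iX_i/a_i}\big]\to0,\tag{4.8}$$

because $\sup_{x\ge0}(e^{-x}-e^{-(1+\eta)x})\le\eta$ for $\eta\ge0$.

Next we compare $v$ with the variance $1/\alpha$ of the limit in [5]. Let $R^\circ(t)=\sigma m^{-1/2}\delta^{-1}e^{-\varepsilon t/\delta}$, so that $\|R^\circ\|^2=1/\alpha$.

**Lemma 5.** *With $\gamma_*=\min_i\gamma_i$, we have*

$$\|R-R^\circ\|^2\le v-\frac1\alpha\qquad\text{and}\qquad1\le\alpha v\le1+\frac{8\varepsilon}{\gamma_*}.$$

*Proof.* By concavity, $\Phi(\varepsilon/\delta)\le2\varepsilon$. Hence $\langle R,R^\circ\rangle=\sigma^2/(m\delta\Phi(\varepsilon/\delta))\ge1/\alpha$. This gives the first inequality and $\alpha v\ge1$.

Write $1/\Phi(s)=\sum_jA_j/(s+\mu_j)$ with $\mu_1<\mu_2<\cdots$. Then

$$\sum_jA_j=\frac1d\le2,\qquad\alpha v=2\varepsilon\delta\sum_j\frac{A_j}{\Phi(\mu_j)} .$$

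For $j\ge2$ we have $\mu_j>\gamma_*$, so $\Phi(\mu_j)\ge\Phi(\gamma_*)\ge\delta\gamma_*/2$. These terms contribute at most $8\varepsilon/\gamma_*$.

The zero $-\mu_1$ lies to the right of all poles. Concavity gives $\varepsilon\le\mu_1\Phi'(-\mu_1)=\mu_1/A_1$. Moreover,

$$\Phi(\mu_1)=\Phi(\mu_1)-\Phi(-\mu_1)=2\mu_1\Big(d+\sum_{i\ge2}\frac{\bar\rho_i\gamma_i}{\gamma_i^2-\mu_1^2}\Big)\ge2\mu_1\delta .$$

So the term $j=1$ contributes at most one. ∎

The last lemma identifies linear combinations of queue lengths that still follow station 1.

**Lemma 6.** *Consider a heavy traffic sequence with $v$ bounded and $X_1/a_1\Rightarrow Z$. Let weights $w_j\ge0$, which may depend on the system, satisfy*

$$\sum_jw_j\le C,\qquad\max_j\frac{w_j}{a_j}\to0,\qquad\Big\|\sum_jc_jw_j(R-R*\mathcal E_j)\Big\|\to0 .$$

*Then $\sum_jw_j(X_j/a_j-c_jX_1/a_1)\to0$ in probability. The conditions hold whenever $w_j\le C\rho_j$.*

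*Proof.* Let $W=\sum_jw_jX_j/a_j$ and $\bar w=\sum_jc_jw_j$. Pass to a subsequence with $\bar w\to w_0$, and fix $x,y\ge0$. Apply Lemma 4 to

$$u=(x,0,\dots,0)+yw\qquad\text{and}\qquad u'=(x+y\bar w,0,\dots,0).$$

By assumption, $\|R*\mathcal E_u-R*\mathcal E_{u'}\|\to0$. Lemma 1 and (4.8) give

$$\mathbb E[e^{-xX_1/a_1-yW}]\to\mathbb E[e^{-(x+yw_0)Z}].$$

Thus $(X_1/a_1,W)\Rightarrow(Z,w_0Z)$, which proves the first claim.

If $w_j\le C\rho_j$, then $w_j/a_j\le C/m$. By (3.4), the transform of the function in the third condition is $O(m^{-1/2}\min(1,|\vartheta|^{-1}))$. Its norm therefore tends to zero. ∎

### 4.2 The heavy traffic theorems

**Theorem 1.** *Assume (A). If $0<u\le\min(m,a_1)$ and $uv\le L$, then*

$$\Big|\log\mathbb E\big[(1-u/a_1)^{X_1}\big]+\Lambda_R(u)\Big|\le C\,u\big(\varepsilon+\sqrt{u/m}\big),$$

*where $C$ depends only on $K$ and $L$.*

*Proof.* Apply Lemma 4 to $(u,0,\dots,0)$. Both the resulting function and the solution of (2.2) have norm $O(\sqrt u)$, and $\|R\|\sqrt u\le\sqrt L$. By Lemma 1 their distance is at most $Cu/\sqrt m$. Their squared norms thus differ by at most $Cu\sqrt{u/m}$. ∎

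We can now bound all possible limits.

**Theorem 2.** *Along any heavy traffic sequence, $X_1/a_1$ is tight. Suppose that $X_1/a_1\Rightarrow Z$ with $Z$ nonconstant. Then $v$ converges to some $v_0\in(0,\infty)$, and $Z$ has mean one and variance $v_0$. Furthermore:*

*(i) For $u\ge0$ and $0\le\theta<1/v_0$,*

$$\frac u{1+v_0u/2}\le-\log\mathbb E[e^{-uZ}]\le\frac{\log(1+v_0u)}{v_0},$$

$$\frac\theta{1-v_0\theta/2}\le\log\mathbb E[e^{\theta Z}]\le-\frac{\log(1-v_0\theta)}{v_0}.$$

*(ii) The third cumulant satisfies $\frac32v_0^2\le\kappa_3(Z)\le2v_0^2$. If the systems have at most $N$ stations, then*

$$\kappa_3(Z)\ge\Big(\frac32+\frac1{2N}\Big)v_0^2 .$$

*(iii) $Z$ is gamma distributed if and only if $\kappa_3(Z)=2v_0^2$.*

*Proof.* Pass to a subsequence with $v\to v_0\in[0,\infty]$. Let $J(u)=-\log\mathbb E[e^{-uX_1/a_1}]$, which is concave and vanishes at zero.

Suppose first that $v_0=\infty$. Fix $L$ and take $u=L/v$. Since $1-u/a_1\le e^{-u/a_1}$, Theorem 1 and (2.3) give

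$$J(1)\le\frac{J(u)}u\le\frac{\log(1+L)}L+o(1).$$

Letting $L\to\infty$ shows that $X_1/a_1\to0$ in probability.

If $v_0<\infty$, Theorem 1 and (4.8) give $J(u)-\Lambda_R(u)\to0$ for every $u\ge0$. Since $\Lambda_R(u)\le u$, tightness follows. If $v_0=0$, then (2.3) shows that the limit is the constant 1.

A nonconstant limit $Z$ therefore requires $0<v_0<\infty$. Then $\Lambda_R(u)\to-\log\mathbb E[e^{-uZ}]$ for $u\ge0$, and the first line of (i) follows from (2.3).

By Lemma 2, the power series $\sum_k\kappa_k(R)\theta^k/k!$ is bounded in modulus by $-\log(1-v|\theta|)/v$ for complex $|\theta|<1/v$. These series converge on $(-1/v_0,0]$ along the sequence. By Vitali's theorem they converge on the disc $|\theta|<1/v_0$ to an analytic function. The moment generating function of a nonnegative variable is singular at its abscissa of convergence, so this function is $\log\mathbb E[e^{\theta Z}]$ for $0\le\theta<1/v_0$.

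Lemma 2 now gives the second line of (i), and $\kappa_k(R)\to\kappa_k(Z)$ for every $k$. In particular, $Z$ has mean one and variance $v_0$. This identifies $v_0$, so $v$ converges along the whole sequence.

Part (ii) follows from Lemma 3 applied to $R/\sqrt v$. If $\kappa_3(Z)=2v_0^2$, then (2.7) gives $\Lambda_R(u)\to\log(1+v_0u)/v_0$, so $Z$ is gamma distributed. The converse is immediate. ∎

The next theorem says exactly when the limit of [5] remains correct at station 1.

**Theorem 3.** *Consider a heavy traffic sequence with $\alpha\to\alpha_0\in(0,\infty)$. Then $X_1/a_1\Rightarrow\Gamma(\alpha_0,\alpha_0)$ if and only if $\alpha v\to1$. A sufficient condition is*

$$\frac{1-\rho}{\min_i\nu_iG_i}\to0 .\tag{4.9}$$

*Under (4.9), we also have $X_j/a_j-c_jX_1/a_1\to0$ in probability for every choice of station $j$ with $a_j\to\infty$.*

*Proof.* Necessity follows from the variance statement in Theorem 2. If $\alpha v\to1$, then $\|R-R^\circ\|\to0$ by Lemma 5. The kernel $R^\circ$ has order one, so (2.6) gives $\Lambda_R(u)\to\alpha_0\log(1+u/\alpha_0)$. Theorem 1 and (4.8) yield the convergence.

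Condition (4.9) implies $\alpha v\to1$ by Lemma 5. For $j\ge2$, a direct calculation gives

$$\|R^\circ-R^\circ*\mathcal E_j\|^2=\frac1\alpha\cdot\frac{\varepsilon}{\varepsilon+\delta\gamma_j},$$

which tends to zero under (4.9). Hence $\|R-R*\mathcal E_j\|\to0$, and Lemma 6 applies with a single unit weight at $j$. ∎

### 4.3 Discussion of results

Theorem 2 shows that the gamma law is an extreme member of the family of limits. Among limits with a given variance, it has the largest third cumulant and the largest exponential moments.

The opposite extreme in (i) is the sum of a Poisson number of independent exponential variables, where the Poisson mean is $2/v_0$ and the exponential mean is $v_0/2$. We call its distribution the *Feller law*, since it is the law of Feller's branching diffusion at a fixed time.

Letting $u\to\infty$ in (i), and applying Markov's inequality to the exponential moments, we obtain for every nonconstant limit

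$$\mathbb P(Z=0)\le e^{-2/v_0},\qquad\mathbb P(Z\ge x)\le(xe^{1-x})^{1/v_0}\quad(x\ge1).$$

Condition (4.9) involves neither the number of stations nor the division of the load. We show next that it cannot be relaxed, and that the bounds in Theorem 2 cannot be improved.

## 5 Heavy traffic analysis: extremal systems

We first keep all service, switch-over and glue periods fixed.

**Proposition 1.** *Let $N\ge2$. Fix $\nu_1$ and all $B_i,S_i,G_i$, subject to the moment conditions in (A). For $j\ge2$, choose the arrival and retrial rates so that $\bar\rho_j=w_j\varepsilon$ and $\gamma_j=g_j\varepsilon$, where $w_j>0$ and the $g_j>0$ are distinct. As $\varepsilon\to0$, the parameter $\alpha$ has a finite positive limit, and $X_1/a_1$ converges to a law that is not gamma.*

*Proof.* We have $d\to d_0=1+1/\gamma_1$, $\sigma^2\to\sigma_0^2=\mathbb E[B_1^2]/\mathbb E[B_1]$ and $\delta\to d_0+\sum_jw_j/g_j$. The dilated kernel $\varepsilon^{-1/2}R(t/\varepsilon)$ has transform $\sigma r^{-1/2}\varepsilon/\Phi(\varepsilon s)$. By (3.4) and dominated convergence, it tends in $L^2$ to the kernel $R_\infty$ of order $N$ with

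$$\tilde R_\infty(s)=\sigma_0r^{-1/2}\Big(1+d_0s+\sum_{j\ge2}\frac{w_js}{g_j+s}\Big)^{-1}.$$

By (2.6), Theorem 1 and (4.8), $X_1/a_1$ converges to a law with Laplace exponent $\Lambda_{R_\infty}$. Lemma 3 gives $\kappa_3(R_\infty)<2\|R_\infty\|^4$, so this law is not gamma. ∎

For $N=2$, the ratio in (4.9) tends to $1/g_2$, which can be any positive number. Thus no positive constant can replace zero in (4.9).

We now separate the time scales of the orbits. Fix $N\ge2$ and $t_1,\dots,t_N>0$, and put $g_j=t_j/(2t_1)$. For small $\tau>0$, take all service times equal to one and

$$\varepsilon=\tau^N,\qquad r=\frac{\tau^{N-1}}{4t_1},\qquad\gamma_1=1,\qquad\bar\rho_j=\tau^{j-1},\quad\gamma_j=g_j\tau^{2j-2}\quad(j\ge2).\tag{5.1}$$

Station 1 carries the remaining load. These values are realized by $G_j=S_j=r/(2N)$ and $\nu_j=\log(1+\gamma_j)/G_j$. As $\tau\to0$ we have a heavy traffic sequence with $K=4$ and $m=1/(4t_1\tau)$.

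**Theorem 4.** *For the systems (5.1), as $\tau\to0$, we have $v\to\sum_jt_j$, $1/\alpha\to t_N$ and*

$$\Big(\frac{X_1}{a_1},\dots,\frac{X_N}{a_N}\Big)\Rightarrow(Z_1,\dots,Z_N).$$

*Here $Z_{N+1}=1$, and given $Z_{j+1},\dots,Z_N$, the variable $Z_j$ is distributed as $\Gamma(Z_{j+1}/t_j,\,1/t_j)$. In particular, the limit has a density on $(0,\infty)^N$.*

*Proof.* We have $\sigma=1$, $d\to2$, $c_j\to1$ and $a_j\to\infty$. Also $\delta\sim\tau^{1-N}/g_N$, which gives $1/\alpha\to t_N$.

Let $\mu_j=g_j\tau^{2j-1}$. Inspecting the terms of $\Phi$ shows that

$$\tau^{-j}\Phi(\mu_js)\to1+s$$

locally uniformly for complex $s\ne0$. The constant comes from station $j+1$, or from $\varepsilon$ if $j=N$. The term $s$ comes from station $j$, or from the linear term of $\Phi$ if $j=1$. By Hurwitz's theorem, $\Phi$ has a zero at $-\mu_j(1+o(1))$, with derivative $(1+o(1))\tau^j/\mu_j$ there. This accounts for all $N$ zeros. Consequently,

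$$\Big\|R-\sum_jR_j\Big\|\to0,\qquad R_j(t)=\sqrt{2t_j\mu_j}\,e^{-\mu_jt}.$$

The $R_j$ are asymptotically orthogonal, so $v\to\sum_jt_j$.

Fix $u_1,\dots,u_N\ge0$. Let $\Lambda_j(y)=\log(1+t_jy)/t_j$, and define

$$y_1=u_1,\qquad y_{j+1}=u_{j+1}+\Lambda_j(y_j).$$

Let $\varphi_j$ solve $\varphi_j=y_jR_j-\frac12R_j*\varphi_j^2$. It is the dilation by $\mu_j$ of a function independent of $\tau$, and $\frac12\|\varphi_j\|^2=y_j-\Lambda_j(y_j)$. Hence

$$y_j=\sum_{k\le j}u_k-\tfrac12\sum_{k<j}\|\varphi_k\|^2 .\tag{5.2}$$

Dilations of an $L^2$ function tend weakly to zero when the dilation factor tends to $0$ or $\infty$. Thus $\int|\varphi_j\varphi_k|\to0$ for $j\ne k$.

We need one more elementary fact. Fix $f\in L^1$ and put $f_\lambda(t)=\lambda f(\lambda t)$. In $L^2$,

$$R_j*f_\lambda-R_j\int f\to0\quad\text{if }\lambda/\mu_j\to\infty,\qquad R_j*f_\lambda\to0\quad\text{if }\lambda/\mu_j\to0 .$$

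This follows from Plancherel's theorem, dominated convergence and the Riemann–Lebesgue lemma. It applies to $\mathcal E_k$ for $k\ge2$, and to $\varphi_k^2$ for $k\ne j$, because

$$\mu_1\gg\gamma_2\gg\mu_2\gg\dots\gg\gamma_N\gg\mu_N .$$

With $\varphi^0=\sum_k\varphi_k$ and (5.2), we obtain in $L^2$

$$R_j*\big(\mathcal E_u-\tfrac12(\varphi^0)^2\big)=y_jR_j-\tfrac12R_j*\varphi_j^2+o(1)=\varphi_j+o(1).$$

Summing over $j$ gives $\|\varphi^0+\frac12R*(\varphi^0)^2-R*\mathcal E_u\|\to0$. By Lemmas 1 and 4 and (4.8),

$$-\log\mathbb E\big[e^{-\sum_ju_jX_j/a_j}\big]\to\sum_ju_j-\tfrac12\sum_j\|\varphi_j\|^2=\Lambda_N(y_N).$$

For the stated chain, $\mathbb E[e^{-yZ_j}\mid Z_{j+1},\dots,Z_N]=e^{-Z_{j+1}\Lambda_j(y)}$. Integrating out $Z_1,\dots,Z_N$ in turn shows that its Laplace exponent is also $\Lambda_N(y_N)$. ∎

**Corollary 1.** *Let $v_0>0$. For every $N$, each value in $[(\frac32+\frac1{2N})v_0^2,\,2v_0^2]$ is the third cumulant of a limit with variance $v_0$ along a heavy traffic sequence with $N$ stations. The Feller law with variance $v_0$ is a limit along a sequence with $N\to\infty$. Hence every bound in Theorem 2 is attained.*

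*Proof.* Fixed systems with $\alpha=1/v_0$ give the gamma law, which attains the upper bounds. In Theorem 4, $Z_1$ has Laplace exponent $\Lambda_N\circ\dots\circ\Lambda_1$. Expanding to third order gives

$$\kappa_3(Z_1)=2\sum_jt_j^2+3\sum_{i<j}t_it_j=\frac32v_0^2+\frac12\sum_jt_j^2,\qquad v_0=\sum_jt_j .$$

As the positive $t_j$ vary with fixed sum, $\sum_jt_j^2$ covers $[v_0^2/N,v_0^2)$.

Now take $t_j=v_0/N$. Uniformly for $0<y\le u$,

$$\frac1{\Lambda_j(y)}=\frac1y+\frac{v_0}{2N}+O(N^{-2}),$$

with a constant depending on $u$ and $v_0$. The composition at $u$ therefore tends to $u/(1+v_0u/2)$. Letting $\tau\to0$ sufficiently fast as $N\to\infty$ gives the required sequence. ∎

*Remark 1.* In Theorem 4, station 1 carries almost all the load, yet its queue length has variance $t_1+\dots+t_N$. The gamma law with shape $\alpha$ describes only the slowest orbit. Each faster time scale adds a further gamma fluctuation around the level set by the slower ones, as in [10].

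*Remark 2.* The glue and switch-over periods in (5.1) shrink to zero. By (2.1), however, every kernel of order $N$ is a dilation of some $R_\infty$ from Proposition 1. This includes the kernels of (5.1) for small fixed $\tau$. The lower bound in Theorem 2(ii) is therefore also the infimum over sequences along which those periods stay fixed.

## 6 Heavy traffic analysis: number of customers at arbitrary time points

Let $L_1$ be the steady-state number of type-1 customers at an arbitrary time, counting the queue, the orbit and the server. For a nonnegative variable $Z$ with mean one, let $Z^*$ have the size-biased law, defined by $\mathbb E[f(Z^*)]=\mathbb E[Zf(Z)]$.

**Theorem 5.** *Consider a heavy traffic sequence with $X_1/a_1\Rightarrow Z$, where $Z$ is nonconstant, and with $p_1(1-\rho_1)\to\beta$. Then*

$$L_1/a_1\Rightarrow Z^*(1-\beta U),$$

*where $U$ is uniform on $(0,1)$ and independent of $Z^*$.*

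*Proof.* Consider a stationary cycle of length $T$ starting at time zero, and put $\bar X=X_1/a_1$. We first show that $T/m-\bar X\to0$ in probability.

A type-$j$ customer present at time zero is served in this cycle with probability $p_j$. Given that it is served, let $D$ be the total service time in this cycle of the customer and its descendants. Descendants are the customers arriving during its service, those arriving during their services, and so on.

To construct $D$, start with $B_j$. For $k=j+1,\dots,N$, add the services of a Poisson number of type-$k$ customers, with mean $\lambda_kp_k$ times the current total. Step $k$ multiplies the mean by $1+p_k\rho_k$. It multiplies the second moment by $(1+p_k\rho_k)^2$ and adds $\lambda_kp_k\mathbb E[B_k^2]$ times the previous mean. Hence

$$\mathbb E[D]=\beta_j\mathbb E[B_j],\qquad\beta_j:=\prod_{k>j}(1+p_k\rho_k)\le e,\qquad\mathbb E[D^2]\le C .$$

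Given $X_1,\dots,X_N$, the contributions of the initial customers are independent. Their total conditional variance is at most $C\sum_jp_jX_j$. Its expectation is $O(m)$, because $\sum_jp_j\mathbb E[B_j]\mathbb E[X_j]\le\mathbb E[T]=m$.

The rest of $T$ consists of glue periods, switch-over times and services descending from arrivals in those periods. It has mean $O(r)=o(m)$. By Chebyshev's inequality and Lemma 6,

$$\frac Tm=\sum_j\beta_j\rho_j\frac{X_j}{a_j}+o_{\mathbb P}(1)=\bar X\sum_j\beta_j\rho_jc_j+o_{\mathbb P}(1).$$

The last sum telescopes to $\rho$, since

$$\beta_j\rho_jc_j=\beta_j\sum_{k\le j}\rho_k-\beta_{j-1}\sum_{k<j}\rho_k .$$

This proves the claim. As $\mathbb E[T/m]=1=\mathbb E[Z]$, the variables $T/m$ are uniformly integrable.

The visit to station 1 begins at time $G_1=o(m)$ and serves $p_1X_1+o_{\mathbb P}(m)$ customers. Apply Kolmogorov's maximal inequality to the type-1 arrivals and service times. Uniformly for $0\le t\le T/m$, this gives

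$$\frac{L_1(mt)}{a_1}=\bar X+p_1t-p_1\min(t/\rho_1,\bar X)+o_{\mathbb P}(1).$$

The main term falls linearly from $\bar X$ to $\bar X(1-p_1(1-\rho_1))$. It then returns linearly to $\bar X$, which it reaches at $t=\bar X$. For bounded Lipschitz $f$, the stationary cycle formula and uniform integrability yield

$$\mathbb E[f(L_1/a_1)]=\mathbb E\int_0^{T/m}f\big(L_1(mt)/a_1\big)\,dt\ \to\ \mathbb E\big[Zf(Z(1-\beta U))\big].\qquad∎$$

If $Z$ is distributed as $\Gamma(\alpha,\alpha)$, then $Z^*$ is distributed as $\Gamma(\alpha+1,\alpha)$. We then recover the station-1 marginal of Theorem 6 in [5].

## 7 Approximations

In our notation, approximation (7.2) of [5] for $\mathbb E[L_1]$ reads

$$L_1^{\rm app}=a_1\Big(1+\frac1\alpha\Big)\Big(1-\frac{p_1(1-\bar\rho_1)}2\Big).$$

It is accurate at high loads in the numerical example of [5]. Over the class (A), a high load alone gives no such guarantee.

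**Corollary 2.** *Along every heavy traffic sequence for which $X_1/a_1$ has a nonconstant limit,*

$$\limsup\frac{L_1^{\rm app}}{\mathbb E[L_1]}\le\limsup\frac{1+1/\alpha}{1+v}\le1 .$$

*For every $\eta>0$, there is such a sequence with two stations along which the left-hand side is less than $\eta$.*

*Proof.* Pass to a subsequence with $p_1(1-\rho_1)\to\beta$. Since $\mathbb E[Z^*]=1+v_0$, Theorem 5 and Fatou's lemma give

$$\liminf\frac{\mathbb E[L_1]}{a_1}\ge(1+v_0)\Big(1-\frac\beta2\Big).$$

This proves the first inequality, and the second follows from Lemma 5. For the systems (5.1) with $N=2$, the middle expression equals $(1+t_2)/(1+t_1+t_2)$. It is less than $\eta$ when $t_1$ is large. ∎

Replacing $1/\alpha$ in $L_1^{\rm app}$ by the explicit quantity $v$ of (3.3) gives an expression that matches the mean of the limit in Theorem 5. We have proved that this expression is an asymptotic lower bound for $\mathbb E[L_1]$, and we do not claim convergence of the means. By Lemma 5, the replacement increases the approximation by a factor of at most $1+8(1-\rho)/\min_i\nu_iG_i$.
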